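# How Many Augmented Variables Does the Information Bottleneck Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting solvers for the information bottleneck (IB) turn some linear statistics of the encoder into augmented variables. Existing designs use either the marginal $p(z)$ alone or all of $p(z|y)$. We ask how many augmented variables are needed to make the encoder subproblem convex. The minimum is exactly $(N_z-1)(k_\beta+1)$, where $k_\beta$ is the least number of moments whose agreement makes the channel $p(y|x)$ contract relative entropy by a factor $1/\beta$. The marginal alone suffices only when the IB optimum is trivial, contrary to an inequality used in several convergence proofs. We then estimate $k_\beta$ for a source with $N$ symbols. If all likelihood ratios are at most $\Lambda$, its worst-case order is $s\log(eN/s)$ with $s=\beta(\Lambda-1)^2/\Lambda$, provided $\beta$ and $s\le N$ exceed absolute constants. For arbitrary channels a different law holds. If the Hessian has at most $O(\beta M)$ negative directions per representation symbol, then for fixed $\beta\ge2$ the worst case of $\log k_\beta$ is $\sqrt{\log M\log N}$, up to a factor $O(\sqrt{\log\log N})$. A bounded number of negative directions can therefore require more than any power of $\log N$ augmented variables, but never more than $N^{o(1)}$ per symbol.

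## I. Introduction

Given a finite source $X$ and a target $Y$, the IB method [1] seeks an encoder $p(z|x)$, with $Y-X-Z$ Markov, that minimizes

$$I(X;Z)-\beta I(Y;Z)=\underbrace{(1-\beta)H(Z)}_{F_\beta}+\underbrace{\beta H(Z|Y)-H(Z|X)}_{G_\beta}. \tag{1}$$

The objective is non-convex, and computing its optimal value is NP-hard [2].

Bayat and Wei [3] applied the alternating direction method of multipliers (ADMM) to (1), with both $p(z)$ and $p(z|y)$ as augmented variables. Huang and El Gamal [4] kept only $p(z)$. Their analysis rests on an inequality [4, Lemma 2] of the form

$$\langle\nabla G_\beta(p)-\nabla G_\beta(p'),\,p-p'\rangle\ge-\gamma\|A(p-p')\|^2. \tag{2}$$

Here $p,p'$ are encoders with entries at least $\varepsilon$, the map $A$ returns the marginal of $Z$, and $\gamma$ may depend on $\varepsilon$. This property is called restricted weak convexity in [5] and is used again in [6]. It says that a large enough penalty on the augmented variables makes the encoder step a convex program.

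These two designs suggest a question: what is the smallest $A$ for which (2) is true? We reduce it to a single integer $k_\beta$ attached to the channel (Theorem 1). The marginal turns out to be too small whenever the IB problem is nontrivial. The design of [3] gives $k_\beta\le\min\{N_x,N_y\}-1$, and we know of no better earlier bound. We obtain a sharp logarithmic bound for channels with bounded likelihood ratios, which is the setting of [4] (Theorem 2). For arbitrary channels we obtain nearly matching bounds in terms of the Hessian alone (Theorems 3 and 4).

The Hessian of (1) has been studied in connection with phase transitions [7], [8]. That work concerns one encoder at a time, whereas a splitting must handle all encoders at once. In global optimization, a quantity of this kind is called a rank of nonconvexity [9]. The case $k_\beta=0$ is the strong data processing inequality of Ahlswede and Gács [10].

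## II. Problem Formulation

Let $N=N_x\ge2$, $N_z\ge2$ and $\beta\ge1$, and assume that $p(x)>0$ and $p(y)>0$ throughout. Logarithms are natural, and $C$ is an absolute constant that may change from line to line. Let $T$ be the matrix with columns $T_x=p(\cdot|x)$. Write $\|v\|_P^2=\sum_i v_i^2/P_i$ and

$$Q_P(v):=\|v\|_P^2-\beta\|Tv\|_{TP}^2 .$$

Note that $Q_{\lambda P}=Q_P/\lambda$ for $\lambda>0$.

We describe an encoder by the vectors $P_z(x)=p(x)p(z|x)$. Up to a constant,

$$G_\beta=\sum_z\phi(P_z),\qquad \phi(P):=\sum_xP\log P-\beta\sum_y(TP)\log(TP).$$

The feasible directions form the space $\mathcal T=\{(v_z):\sum_zv_z=0\}$, of dimension $(N_z-1)N$. At a positive encoder, the second derivative of $G_\beta$ along $(v_z)$ is

$$\sum_zQ_{P_z}(v_z). \tag{3}$$

**Definition 1.** A *splitting* is a linear map $A$ on encoders whose value determines the marginal of $Z$. Its *size* is its rank on $\mathcal T$. It is *convexifying* if $G_\beta$, or equivalently (1), is convex on every set $\{p:Ap=q\}$.

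The size counts the non-redundant augmented variables. A splitting may mix different symbols $z$ in any way.

**Definition 2.** The *index* $n_\beta$ is the largest dimension of a subspace of $\mathbf 1^\perp$ on which some $Q_P$, $P>0$, is negative definite.

For a distribution $P$, let $\sigma_i^2(P)\in[0,1]$ be the eigenvalues of $\|Tv\|_{TP}^2$ relative to $\|v\|_P^2$ on $\mathbf 1^\perp$. These are the principal inertia components [11], and $n_\beta$ is the largest number of them that can exceed $1/\beta$. Taking a trace gives

$$1+\sum_i\sigma_i^2(P)=\sum_{x,y}\frac{P(x)T_x(y)^2}{(TP)(y)}\le\sum_y\max_xT_x(y). \tag{4}$$

By continuity, we may also use vectors $P$ with zeros, provided $v$ vanishes wherever $P$ does.

## III. Proposed Approach

### A. Augmenting with Moments

**Definition 3.** A linear space $\mathcal F$ of functions on $\mathcal X$ is *$\beta$-admissible* if it contains the constants and $Q_P(v)\ge0$ for all $P>0$ and all $v\perp\mathcal F$. The least dimension of such a space is denoted $k_\beta+1$.

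Admissibility says that $\phi$ is convex along $\mathcal F^\perp$. Computing the Bregman divergence of $\phi$ shows that this is equivalent to

$$\beta\,D_{KL}(TP\|TP')\le D_{KL}(P\|P')\quad\text{whenever }E_Pf=E_{P'}f\text{ for all }f\in\mathcal F. \tag{5}$$

The number $k_\beta$ is non-decreasing in $\beta$ and does not depend on $p(x)$. Since $\mathcal F^\perp$ meets every negative definite subspace trivially, $k_\beta\ge n_\beta$. Also, $k_\beta=0$ if and only if $n_\beta=0$.

Given a basis $f_0=1,f_1,\dots,f_k$ of $\mathcal F$, put $(A_{\mathcal F}p)_{z,i}=\sum_xf_i(x)P_z(x)$ and

$$\mathcal L_c(q,p,\mu)=F_\beta(q_{\cdot,0})+G_\beta(p)+\langle\mu,q-A_{\mathcal F}p\rangle+\frac c2\|q-A_{\mathcal F}p\|^2. \tag{6}$$

The constants alone give the augmented Lagrangian of [4]. The row space of $T$ gives the statistics used in [3].

### B. Optimality of Moment Splittings

**Theorem 1.**

(a) The least size of a convexifying splitting is $(N_z-1)(k_\beta+1)$.

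(b) A splitting that satisfies (2) for every $\varepsilon>0$ is convexifying. For all but at most $N-1$ values of $\beta$, some splitting of the least size in (a) satisfies (2) for every $\varepsilon>0$.

(c) The marginal alone is convexifying if and only if $k_\beta=0$. In that case a constant encoder minimizes (1).

*Proof.* (a) If $\mathcal F$ is admissible, then $A_{\mathcal F}$ is convexifying by (3) and has size $(N_z-1)\dim\mathcal F$.

Conversely, let $A$ be convexifying and let $K=\mathcal T\cap\ker A$. Fix $z$, a vector $P>0$ and $(v_{z'})\in K$. For small $\lambda>0$, take $P_z=\lambda P$ and share $p_X-\lambda P$ equally among the other symbols. Then (3) equals $Q_P(v_z)/\lambda+O(1)$, so $Q_P(v_z)\ge0$. Moreover $v_z\perp\mathbf 1$, because $A$ determines the marginal.

The projection of $K$ on each block therefore has dimension at most $N-1-k_\beta$. One block is determined by the others, so $\dim K\le(N_z-1)(N-1-k_\beta)$.

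(b) Taking $Ap=Ap'$ in (2) proves the first claim. For the second, $k_\beta$ is monotone with values in $\{0,\dots,N-1\}$. Outside at most $N-1$ values of $\beta$, there is thus a $\beta'>\beta$ with $k_{\beta'}=k_\beta$.

Take a smallest $\beta'$-admissible $\mathcal F$. Then (3) is strictly positive for nonzero $v\in\mathcal T\cap\ker A_{\mathcal F}$. The pairs $(p,v)$ with $p\ge\varepsilon$, $\|v\|=1$ and (3) non-positive form a compact set, on which $\|A_{\mathcal F}v\|$ is bounded away from zero. Hence $G_\beta+\frac\gamma2\|A_{\mathcal F}p\|^2$ is convex on $\{p\ge\varepsilon\}$ for large $\gamma$, which is (2).

(c) The equivalence follows from (a). If $k_\beta=0$, apply (5) to $p(\cdot|z)$ and $p_X$ and average over $z$. This gives $\beta I(Y;Z)\le I(X;Z)$. ∎

## IV. Convexity Analysis

### A. Preliminaries

We use three published results. In the first two, the $u_i$ are vectors in a Hilbert space.

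- **Gelfand numbers** (Carl and Pajor [12]). For $1\le m\le N$, there is a subspace of $\mathbb R^N$ of codimension less than $m$ on which
$$\Big\|\sum_iv_iu_i\Big\|^2\le C\,\frac{\log(1+N/m)}m\,\max_i\|u_i\|^2\,\|v\|_1^2 .$$
- **Restricted invertibility** (Naor and Youssef [13, Theorem 9]). If each of $2m$ vectors is at distance at least $\Delta>0$ from the span of the others, then some $m$ of them satisfy $\|\sum_i\lambda_iu_i\|\ge\Delta\|\lambda\|_2/C$ for all $\lambda$.
- **Null space property** (Foucart, Pajor, Rauhut and Ullrich [14, Lemmas 2.2 and 2.4]). Let $1\le j<N/2$. Suppose every nonzero $v$ in a subspace of $\mathbb R^N$ has $\|v_S\|_1<\|v\|_1/2$ for all $|S|\le2j$. Then the codimension of the subspace is at least $j\log(N/4j)/\log9$.

Let $\psi(s)=s\log(eN/s)$ for $0<s\le N$, with $\psi(0)=0$ and $\psi(s)=N$ for $s>N$. This function is non-decreasing and concave, so $\psi(\lambda s)\le\lambda\psi(s)$ for $\lambda\ge1$.

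**Lemma 1.** If $s\ge1$ and $\beta\|u_x\|^2\le s$ for all $x$, then $\beta\|\sum_xv_xu_x\|^2\le\|v\|_1^2$ on a subspace of codimension at most $C\psi(s)$.

*Proof.* Apply the Carl–Pajor bound with $m=\lceil C\psi(s)\rceil$. If $m\le N$, then $m\ge s$ and $\log(1+N/m)\le\log(eN/s)$. If $m>N$, take the zero subspace. ∎

### B. Bounded Likelihood Ratios

In this subsection $T_x(y)\le\Lambda T_{x'}(y)$ for all $x,x',y$, and $\tau:=(\Lambda-1)^2/\Lambda$. For the least such $\Lambda$, the constant $\kappa$ of [4] is $(\Lambda-1)^2$.

**Theorem 2.** Every such channel satisfies $n_\beta\le\beta\tau$ and

$$n_\beta\le k_\beta\le C\,\psi\big(\min\{\beta\tau,\ \Lambda n_\beta\}\big).$$

If $\beta\ge16$ and $\min\{\beta\tau,N\}\ge128$, then some such channel has $k_\beta\ge\psi(\beta\tau)/C$.

*Proof.* Let $w(y)=\min_xT_x(y)$. For every distribution $P$,

$$\|v\|_1\le\|v\|_P,\qquad \Lambda^{-1}\|u\|_w^2\le\|u\|_{TP}^2\le\|u\|_w^2 . \tag{7}$$

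For the upper bounds on $k_\beta$, it thus suffices to find a subspace of $\mathbf 1^\perp$ on which $\beta\|Tv\|_w^2\le\|v\|_1^2$.

*The bound in terms of $\beta\tau$.* Since $\sum_yw(y)\ge1/\Lambda$,

$$\|T_x-w\|_w^2\le(\Lambda-1)\sum_y\big(T_x(y)-w(y)\big)\le\tau .$$

A mean minimizes the mean squared distance, so $\sum_i\sigma_i^2(P)=\sum_xP(x)\|T_x-TP\|_{TP}^2\le\tau$. This gives $n_\beta\le\beta\tau$.

We may assume $n:=n_\beta\ge1$, and then $\beta\tau\ge1$. On $\mathbf 1^\perp$ we have $Tv=\sum_xv_x(T_x-w)$, so Lemma 1 gives $k_\beta\le C\psi(\beta\tau)$.

*The bound in terms of $\Lambda n$.* Fix $x_1$ and let $u_x=T_x-T_{x_1}$, with the norm $\|\cdot\|_w$. If these vectors span at most $2n+1$ dimensions, then $k_\beta\le2n+1\le3\psi(n)$.

Otherwise, choose $2n+2$ of them spanning a parallelepiped of maximal volume. Let $\Delta$ be the least distance from one of these to the span of the others, and call that span $U$. By maximality, every $u_x$ lies within $\Delta$ of $U$. Let $I$ index the $n+1$ vectors supplied by restricted invertibility.

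Let $P$ put mass $1/2$ on $x_1$ and spread the rest uniformly over $I$. For $v=\sum_{x\in I}\lambda_x(e_x-e_{x_1})$,

$$\|v\|_P^2\le4(n+1)\|\lambda\|_2^2,\qquad\|Tv\|_{TP}^2\ge\frac{\Delta^2\|\lambda\|_2^2}{C\Lambda}.$$

The form $Q_P$ is not negative definite on this space of dimension $n+1$, so $\beta\Delta^2\le C\Lambda n$. Now impose the $2n+1$ constraints $Tv\perp U$, and apply Lemma 1 to the projections of the $u_x$ on $U^\perp$. This gives $k_\beta\le2n+1+C\psi(\Lambda n)\le C\psi(\Lambda n)$.

*The lower bound.* We use the optimized unary encoding channel from local privacy [15]. Given $X=x$, the output consists of $N$ independent bits. Bit $x$ has mean $1/2$ and the others have mean $\alpha=1/(\Lambda+1)$. All likelihood ratios are at most $\Lambda$.

Put $\zeta_x=(y_x-\alpha)/\sqrt{\alpha(1-\alpha)}$. Under input $x$, it has mean $\sqrt\tau/2$ and second moment $1+\tau/2$. Under any other input, these are $0$ and $1$.

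Let $\mathcal F$ be a smallest admissible space, and let $v\perp\mathcal F$ with $\|v\|_1=1$. Take $P=|v|$ and $g=\sum_{x\in S}\operatorname{sgn}(v_x)\zeta_x$. By the Cauchy–Schwarz inequality,

$$\frac\tau4\|v_S\|_1^2=\langle Tv,g\rangle^2\le\|Tv\|_{TP}^2\,E_{TP}[g^2]\le\frac{|S|+\tau/2}\beta .$$

Let $j=\lfloor\min\{\beta\tau,N\}/128\rfloor$. For $|S|\le2j$ we obtain $\|v_S\|_1^2\le\frac1{16}+\frac18<\frac14$. Hence $k_\beta+1\ge j\log(N/4j)/\log9$. Also $k_\beta+1\ge2j$, since $\mathcal F^\perp$ has no nonzero vector supported on $2j$ coordinates. Together these give $k_\beta\ge\psi(j)/C\ge\psi(\beta\tau)/C$. ∎

### C. An Upper Bound for Arbitrary Channels

Without (7), the output norm changes with $P$, and the rest of the input may outweigh a given symbol by any factor. We must then approximate probabilities so accurately that zeros stay exactly zero. In this subsection,

$$\delta:=\frac1{576\beta},\qquad b:=\frac4\delta=2304\beta .$$

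**Lemma 2.** Let $\mathcal F$ contain the constants. Suppose that for every $E\subseteq\mathcal Y$ there is an $f_E\in\mathcal F$ with

$$|f_E(x)-T_x(E)|\le6\min\{T_x(E),\delta\}\quad\text{for all }x. \tag{8}$$

Then $\mathcal F$ is $\beta$-admissible.

*Proof.* Given $g:\mathcal Y\to\mathbb R$, let $m_x=\langle T_x,g^2\rangle$ and

$$f=\int_0^\infty\big(f_{\{g>u\}}-f_{\{g<-u\}}\big)\,du .$$

Since $f_\emptyset=0$, this is a finite linear combination of members of $\mathcal F$. By Markov's inequality,

$$|f(x)-\langle T_x,g\rangle|\le12\int_0^\infty\min\{m_x/u^2,\delta\}\,du=24\sqrt{\delta m_x}=\sqrt{m_x/\beta}.$$

For $v\perp\mathcal F$, it follows that $\langle Tv,g\rangle\le\|v\|_P\big(\sum_xP(x)m_x/\beta\big)^{1/2}$. Take $g=Tv/TP$. Then both $\langle Tv,g\rangle$ and $\sum_xP(x)m_x$ equal $\|Tv\|_{TP}^2$, so $Q_P(v)\ge0$. ∎

The next lemma shows that a small index forces the columns of $T$ to lie almost entirely under one envelope of small mass.

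**Lemma 3.** There is a $w\ge0$ on $\mathcal Y$ with $1\le\sum_yw(y)\le b(1+n_b)$ and $\sum_y(T_x(y)-w(y))_+\le\delta$ for every $x$.

*Proof.* Start with $w=0$. While some $x$ violates the last condition, replace $w$ by $\max\{w,T_x\}$. No input is selected twice. Let $I_0$ be the set of selected inputs and let $W=\sum_yw(y)$. Then $W\ge1$ and $W\ge\delta|I_0|$.

Form $I\subseteq I_0$ by keeping each input independently with probability $\delta$, and put

$$\Xi=\sum_y\frac{\sum_{x\in I}T_x(y)^2}{\sum_{x\in I}T_x(y)},\qquad 0/0:=0 .$$

Applying (4) to the uniform distribution on $I$ gives $\Xi\le1+n_b+|I|/b$. Hence $E\,\Xi\le1+n_b+\delta W/4$.

For each $y$, an input attaining $w(y)$ is kept with probability $\delta$. Condition on this, and use Jensen's inequality and then Cauchy–Schwarz:

$$E\,\Xi\ge\delta\sum_y\frac{w(y)^2}{w(y)+\delta\sum_{x\in I_0}T_x(y)}\ge\frac{\delta W^2}{W+\delta|I_0|}\ge\frac{\delta W}2 .$$

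The two estimates give $W\le4(1+n_b)/\delta$. ∎

**Lemma 4.** With $w$ as in Lemma 3 and $M=1+\sum_yw(y)$, there is a space $\mathcal F$ satisfying the hypothesis of Lemma 2 with $\log\dim\mathcal F\le C\sqrt{\beta\log M\log N}$.

*Proof.* See Appendix A. ∎

**Theorem 3.** Every channel satisfies

$$\log(1+k_\beta)\le C\sqrt{\beta\,\log\!\big(2\beta(1+n_{2304\beta})\big)\,\log N}.$$

*Proof.* Combine Lemmas 2–4, using $M\le1+b(1+n_b)$. ∎

In particular, along any sequence of channels, $k_\beta\le N^{o(1)}$ for every fixed $\beta$ if and only if $n_\beta\le N^{o(1)}$ for every fixed $\beta$.

### D. A Nearly Matching Lower Bound

Theorem 2 suggests that a factor $\log N$ over the index might always be enough. The following geometric fact will show that it is not.

**Lemma 5.** Let $D\ge14$ and $0<\rho\le1/112$. Let $\mathcal X$ be a finite subset of the unit sphere of $\mathbb R^D$ that comes within $\rho$ of every unit vector. For $a:\mathcal X\to\mathbb R^r\setminus\{0\}$, put

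$$W(x)=\operatorname{span}\{a(x'):\|x'-x\|\le14\rho\}.$$

If $a(x_0)\notin W(x)$ whenever $\langle x_0,x\rangle\le1/8$, then $\log(2r)\ge\rho^2D/13$.

*Proof.* See Appendix B. ∎

**Theorem 4.** For $M\ge C$ and $N\ge M^C$, there is a strictly positive channel with $N$ inputs such that $n_\beta\le\beta M$ for every $\beta\ge1$, while for every $\beta\ge2$,

$$\log k_\beta\ge\frac1C\sqrt{\frac{\log M\,\log N}{\log(\log N/\log M)}} .$$

*Proof.* *Parameters.* Choose $\theta$ so that a standard normal variable exceeds $\theta$ with probability $1/M$. Put

$$u=\frac{\log N}{\theta^2},\qquad D=\Big\lfloor\frac{\theta^2u}{\log u}\Big\rfloor,\qquad\rho^2=\frac\theta{44\sqrt D}.$$

For large $C$ we have $\theta\ge8$, $\theta^2/2\le\log M\le\theta^2$ and $D\ge(300\theta)^2$. In particular $\rho\le1/112$. The sphere has a $\rho$-net of size at most

$$(3/\rho)^D=(396\sqrt D/\theta)^{D/2}\le u^D\le N .$$

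Add points to this net to obtain a set $\mathcal X$ of size exactly $N$.

*The channel.* On input $x$, draw $g\sim\mathcal N(0,I_D)$ conditioned on $\langle g,x\rangle>\theta$, and output the set $\{x'\in\mathcal X:\langle g,x'\rangle>\theta\}$. Each $T_x$ is at most $M$ times the law of this set under an unconditioned $g$. Thus $\sum_y\max_xT_x(y)\le M$, and (4) gives $n_\beta\le\beta M$.

*The bound on $k_2$.* Let $r=k_2+1$, and let $a(x)\in\mathbb R^r$ list the values at $x$ of a basis of a smallest $2$-admissible space $\mathcal F$. These vectors are nonzero because $1\in\mathcal F$. Suppose that $\log(2r)<\rho^2D/13$. Then

$$14\rho\sqrt{2\log(2r)}\le\theta/8 .$$

By Lemma 5, there are $x_0,x$ with $\langle x_0,x\rangle\le1/8$ and $a(x_0)=\sum_{x'\in S}\lambda_{x'}a(x')$. Here $S$ lies within $14\rho$ of $x$, and we may take $|S|\le r$. Every $x'\in S$ has $\langle x_0,x'\rangle\le1/4$, so $x_0\notin S$.

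Under input $x_0$, write $g=g_0x_0+g^\perp$. Then $g_0>0$ and $Eg_0\le\theta+1$, and $g^\perp$ is standard normal on $x_0^\perp$. For $x'\in S$,

$$\langle g,x'\rangle\le g_0/4+\langle g^\perp,x\rangle+\langle g^\perp,x'-x\rangle .$$

The standard bound on a Gaussian maximum gives

$$E\max_{x'\in S}\langle g,x'\rangle_+\le\frac{\theta+1}4+0.4+14\rho\sqrt{2\log(2r)}<\frac\theta2 .$$

Let $E_S$ be the event that the output is disjoint from $S$. By Markov's inequality $T_{x_0}(E_S)>1/2$, whereas $T_{x'}(E_S)=0$ for $x'\in S$.

The vector $v=e_{x_0}-\sum_{x'\in S}\lambda_{x'}e_{x'}$ is orthogonal to $\mathcal F$. Let $P$ equal $1$ at $x_0$, $L$ on $S$, and $1/L$ elsewhere. As $L\to\infty$, we have $\|v\|_P^2\to1$, while the contribution of $E_S$ to $\|Tv\|_{TP}^2$ tends to $T_{x_0}(E_S)>1/2$. This contradicts $2$-admissibility. Hence

$$\log(2k_2+2)\ge\frac{\rho^2D}{13}=\frac{\theta\sqrt D}{572}.$$

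The right side exceeds $30$, so $\log k_2$ is at least half of it. Substituting $D$ gives the stated bound for $\beta=2$, and monotonicity gives it for $\beta\ge2$.

*Positivity.* Mix $T$ with a small weight of the uniform output distribution. This preserves $\sum_y\max_xT_x(y)\le M$. For small enough weight it does not decrease $k_2$. Otherwise, as the weight tends to zero, a subsequence of smaller admissible spaces would converge. The limit would be admissible for $T$, since $Q_P(v)$ is continuous in $(T,v)$ for each fixed $P>0$. ∎

For fixed $\beta\ge2$, Theorem 3 gives $\log k_\beta=O(\sqrt{\log M\log N})$ for every channel with the index bound of Theorem 4. The two theorems therefore agree up to a factor $O(\sqrt{\log\log N})$ in the exponent.

## V. Evaluation

We apply Theorem 1, by direct calculation, to the test problem of [4]. It has a uniform input and

$$T=\begin{bmatrix}0.7&0.3&0.075\\0.15&0.5&0.025\\0.15&0.2&0.9\end{bmatrix}.$$

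At the uniform distribution, (4) gives $\sigma_1^2+\sigma_2^2\approx0.6474$. The product $\sigma_1^2\sigma_2^2$ is $(\det T)^2$ divided by the product of the row sums, which is about $0.07963$. Thus $\sigma_1^2\approx0.4823$ and $\sigma_2^2\approx0.1651$.

It follows that $k_\beta\ge1$ for $\beta\ge2.08$ and $k_\beta=2$ for $\beta\ge6.06$. In the latter range, a convexifying splitting must determine the entire encoder. Both thresholds lie in the interval $[1,10]$ simulated in [4].

On this example, the failure of (2) for the marginal does not involve small probabilities. Let $p'$ be the stationary encoder $p'(z|x)=1/3$. Perturb it slightly along $(v,-v,0)$, where $v\perp\mathbf 1$ is the eigenvector for $\sigma_1^2$. The marginal is unchanged, so the right side of (2) is zero. By (3), the left side is negative for $\beta\ge2.08$.

The derivation in [4] bounds a difference of conditionals $p(z|y)$ by a multiple of the difference of marginals, and that is the step that fails. This observation concerns inequality (2) only. It does not show that the iterations of [4]–[6] diverge.

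## VI. Conclusion

We determined how many augmented variables make the IB encoder step convex. The answer is governed by a strong data processing inequality under moment constraints. For fixed $\beta$ and bounded likelihood ratios, order $\log N$ variables per representation symbol are sufficient and sometimes necessary. If only the index is bounded, the worst case rises to $\exp\big((\log N)^{1/2+o(1)}\big)$.

The factor $\sqrt{\log\log N}$ between Theorems 3 and 4 remains open, as does the right dependence on $\beta$ in Theorem 3. We have not optimized the constants or the cost of finding $\mathcal F$. The minimization over the augmented variables in (6) remains non-convex, so these results do not give global convergence of ADMM.

## Appendix A: Proof of Lemma 4

We sample random tests, as in Newman's argument in communication complexity [16]. We then discard the tests that would disturb a zero.

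Let $B=\beta\log M$, so that $B\ge\log2$. If $B\ge\log N$, take $\mathcal F$ to be all functions. Otherwise put

$$t=\big\lceil\sqrt{(\log N)/B}\,\big\rceil\ge2,\qquad\ell=\lceil t/\delta\rceil,\qquad\xi=(\delta/12)^2N^{-2/t}.$$

Let $S_x=\min\{T_x,w\}$. Add an output $*$ with $w(*)=1$ and $S_x(*)=1-S_x(\mathcal Y)$. Each $S_x$ is now a distribution with $S_x\le w$, and $w$ has mass $M$. For $E\subseteq\mathcal Y$, write $h_E(x)=S_x(E)$. Then

$$0\le T_x(E)-h_E(x)\le\min\{T_x(E),\delta\}. \tag{9}$$

*Step 1: a net of events.* We use the perceptron argument in $L_2(w/M)$. The vectors $a_x=S_x/w$ and $1_E$ have norm at most one, and $h_E(x)=M\langle a_x,1_E\rangle$. Let $\eta=\xi/(2M)$ and start from $g=0$. While some $x$ has $|\langle a_x,1_E-g\rangle|>\eta$, add $\pm\eta a_x$ to $g$, with the sign of that inner product.

Each step lowers $\|1_E-g\|^2$ by more than $\eta^2$. There are therefore at most $(2N+1)^{1/\eta^2}$ possible final vectors $g$. Keep one event for each vector that occurs. This gives a family $\mathcal E$ with

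$$\log|\mathcal E|\le4M^2\xi^{-2}\log(2N+1),$$

such that every $E$ has some $E'\in\mathcal E$ with $\|h_E-h_{E'}\|_\infty\le\xi$.

*Step 2: random tests.* A test $\omega=(\mathbf y,u)$ consists of a word $\mathbf y\sim(w/M)^{\otimes\ell}$ and an independent uniform $u\in[0,1]$. Define

$$\varphi_\omega(x)=1\{u\,w^{\otimes\ell}(\mathbf y)<S_x^{\otimes\ell}(\mathbf y)\}.$$

For every function $\Gamma$ of the word,

$$M^\ell\,E_\omega[\Gamma(\mathbf y)\varphi_\omega(x)]=E_{S_x^{\otimes\ell}}[\Gamma]. \tag{10}$$

Fix an event $E$. Let $J$ count the letters of $\mathbf y$ that lie in $E$, and let $\Gamma_E=(J/\ell)1\{J\ge t\}$. Since $t/\ell\le\delta$,

$$0\le h_E(x)-E_{S_x^{\otimes\ell}}[\Gamma_E]\le\min\{h_E(x),\delta\}. \tag{11}$$

Call $x$ *low* if $h_E(x)\le2\xi$. Call $\omega$ *spoiled* if $J\ge t$ and $\varphi_\omega(x)=1$ for some low $x$. By (10) and a union bound,

$$M^\ell\Pr[\omega\text{ spoiled}]\le N\binom\ell t(2\xi)^t\le N(12\xi/\delta)^t\le\xi . \tag{12}$$

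Here we used $\ell\le2t/\delta$ and $\xi^{t-1}\le\xi^{t/2}=(\delta/12)^t/N$.

*Step 3: sampling.* Draw $R=\lceil M^{2\ell}\xi^{-2}\log(2N|\mathcal E|)\rceil$ independent tests. Let $\mathcal F=\operatorname{span}\{1,\varphi_{\omega_1},\dots,\varphi_{\omega_R}\}$, and define

$$\hat f_E=\frac{M^\ell}R\sum_{i=1}^R\Gamma_E(\mathbf y_i)\,1\{\omega_i\text{ is not spoiled for }E\}\,\varphi_{\omega_i}\in\mathcal F .$$

By construction, $\hat f_E$ vanishes at every low $x$. Each value $\hat f_E(x)$ is an average of independent variables in $[0,M^\ell]$. By Hoeffding's inequality and a union bound, some sample keeps it within $\xi$ of its mean for all $x$ and all $E\in\mathcal E$. For that sample, (10)–(12) give

$$|\hat f_E(x)-h_E(x)|\le\min\{h_E(x),\delta\}+2\xi\qquad(E\in\mathcal E).$$

For a general event $E$, set $f_E=\hat f_{E'}$. If $h_E(x)\le\xi$, then $x$ is low for $E'$, so $f_E(x)=0$. If $h_E(x)>\xi$, then $|f_E(x)-h_E(x)|\le\min\{h_E(x),\delta\}+4\xi$. Since $\xi\le\delta$, the error is at most $5\min\{h_E(x),\delta\}$ in both cases. Adding (9) proves (8).

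Finally,

$$\log(1+R)\le C\big(tB+\log(1/\delta)+t^{-1}\log N+\log\log(2N+1)\big)\le C\sqrt{B\log N}. \qquad∎$$

## Appendix B: Proof of Lemma 5

Step 1 is a weak form of Forster's normalization [17], applied on a dense subspace as in [18]. Step 3 uses analytic continuation in the manner of [19].

Suppose that $\log(2r)<\rho^2D/13$. Then $1/r>e^{-D/162}$. For $g\sim\mathcal N(0,I_D)$, let $[g]$ be a point of $\mathcal X$ nearest to $g/\|g\|$, and let $\mu$ be the law of $a([g])$.

*Step 1: normalization.* Choose a nonzero subspace $V\subseteq\mathbb R^r$ maximizing $\mu(V)/\dim V$, and let $d=\dim V$. Then $\mu(V)\ge d/r$. The conditional law $\nu$ on $V$ gives each subspace $U\subseteq V$ mass at most $\dim U/d$. For symmetric operators $\Sigma\succeq I$ on $V$, let

$$\Psi(\Sigma)=E_\nu\log\langle a,\Sigma a\rangle-\frac1{2d}\log\det\Sigma .$$

We claim that $\Psi$ attains its minimum. Take a sequence with $\|\Sigma\|\to\infty$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_d\ge1$. Pass to a subsequence whose eigenvectors converge to $e_1,\dots,e_d$. Let $i(a)$ be the first index with $\langle a,e_i\rangle\ne0$.

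On the finite support of $\nu$, we have $\log\langle a,\Sigma a\rangle\ge\log\lambda_{i(a)}-O(1)$. Also $\nu(i(a)>j)\le(d-j)/d$, which gives $E_\nu\log\lambda_{i(a)}\ge d^{-1}\log\det\Sigma$. Thus $\Psi\to\infty$ along the subsequence, and the claim follows.

Let $\Sigma$ be a minimizer. Put $\hat a=\Sigma^{1/2}a/\|\Sigma^{1/2}a\|$ for $a\in V$, and $\hat a=0$ otherwise. For a unit vector $e\in V$, the derivative of $\Psi$ in the feasible direction $\Sigma^{1/2}ee^T\Sigma^{1/2}$ is non-negative. This says that $E_\nu\langle\hat a,e\rangle^2\ge1/(2d)$, so

$$E_\mu\langle\hat a,e\rangle^2\ge\frac1{2r}. \tag{13}$$

*Step 2: normal vectors.* For every $x$, the hypothesis and the standard bound on spherical caps give

$$\mu(W(x))\le\Pr\big[\langle g/\|g\|,x\rangle>1/9\big]\le e^{-D/162}<\mu(V).$$

Hence $V\not\subseteq W(x)$. Choose a unit vector $\hat b(x)\in V$ orthogonal to $\Sigma^{1/2}(W(x)\cap V)$. Then

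$$\langle\hat a(x'),\hat b(x)\rangle=0\quad\text{whenever }\|x'-x\|\le14\rho. \tag{14}$$

*Step 3: analytic continuation.* Let $g_t=tg+\sqrt{1-t^2}\,g'$, where $g'$ is an independent copy of $g$, and put

$$\Phi(t)=E\,\langle\hat a([g]),\hat b([g_t])\rangle^2 .$$

The squared inner product is the Hilbert–Schmidt product of $\hat a\hat a^T$ and $\hat b\hat b^T$, each of norm at most one. Expanding both in Hermite polynomials gives $\Phi(t)=\sum_jc_jt^j$, with $\sum_j|c_j|\le1$ by Cauchy–Schwarz. So $\Phi$ is analytic in the unit disc, continuous on its closure, and bounded by one. By (13), $\Phi(0)\ge1/(2r)$.

Now let $1-\rho^2\le t\le1$. By chi-square tail bounds, $\|g\|\ge\sqrt D/2$ and $\|g-g_t\|\le\rho\sqrt{8D}$, except with probability at most $2e^{-0.3D}\le e^{-D/4}$. When both bounds hold,

$$\|[g]-[g_t]\|\le2\rho+\frac{2\|g-g_t\|}{\|g\|}\le14\rho .$$

By (14), $0\le\Phi(t)\le e^{-D/4}$ on this interval.

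In the unit disc slit along $[1-\rho^2,1]$, the harmonic measure of the slit seen from $0$ is $\frac2\pi\arcsin\frac{\rho^2}{2-\rho^2}\ge\rho^2/\pi$. The two-constants theorem states that an analytic function bounded by $1$, and by $\epsilon$ on a boundary set of harmonic measure $h$ at a point, is bounded by $\epsilon^h$ at that point. See [20, Ch. 4] for both facts. Therefore

$$\frac1{2r}\le\Phi(0)\le e^{-\rho^2D/(4\pi)}.$$

Since $4\pi<13$, this contradicts our assumption. ∎
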